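\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\title{Stability regions and convergence exponents\\ of single--server systems\\ with discontinuous service intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a single--server system with Poisson input of rate $\lambda$. Its service intensity $h(n,x)$ depends on the number of customers and on the elapsed service time, and satisfies $C_0/(1+x)\le h\le H$ with $C_0\ge1$. Comparison with classical queues gives ergodicity for $\lambda<C_0-1$ and transience for $\lambda>H$. We find all the ways in which the recurrence type and the polynomial exponent of convergence in total variation can depend on $\lambda$ strictly between these bounds. The ergodic and transient rates may form any two disjoint $F_\sigma$ sets, the exponent may be any $[0,\infty]$--valued function with $F_\sigma$ strict superlevel sets, and nothing else occurs. The result fails if the lower bound on $h$ is replaced by one that stays away from zero.
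\end{abstract}

\section{Introduction}

A natural generalisation of the system $M/G/1$ lets the intensities of arrivals and of service depend on the number of customers $n$ and on the elapsed time $x$ of the current service. Veretennikov \cite{V13} obtained polynomial rates of convergence to stationarity for this model. Veretennikov and Zverkina \cite{VZ} justified Dynkin's formula for it under no regularity assumptions, and so extended the rates to bounded Borel intensities. Their conditions are
\begin{equation}\label{vz}
h(n,x)\ge \frac{C_0}{1+x},\qquad C_0>4(1+2\Lambda),
\end{equation}
where $h$ is the service intensity and $\Lambda$ bounds the arrival intensity. See \cite{V16} for more general arrivals and \cite{Th85} for $GI/GI/1$.

How much can be said if the first condition in (\ref{vz}) is kept and the second is relaxed? Let the input be a Poisson flow of constant rate $\lambda$, and let $h\le H$. Elementary comparisons show that the system is ergodic for $\lambda<C_0-1$ and transient for $\lambda>H$. If $h$ depends on only one of its two arguments, the ergodic rates form an interval. One might expect a single critical rate in general, with polynomial convergence below it.

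We show that between the two comparison bounds {\em the only restrictions on the recurrence type and on the convergence exponent are topological} (Theorem~\ref{thm1}). For example, one fixed server may be ergodic exactly at the rational rates of this interval. Another may be ergodic throughout the interval and admit no polynomial bound at any of its points. For a third, the exponent increases with the load. The theorem holds for every non-increasing lower bound on $h$ that tends to zero and has a divergent integral. Theorem~\ref{thm2} shows that the decay is necessary, and that the ergodic rates do form an interval if $\sup h/\inf h\le(1+\sqrt5)/2$.

The construction rests on the fact that the state $(n,x)$ contains an estimate of $\lambda$. If a long service began near a known level $n_0$, then $(n-n_0)/x\approx\lambda$. A lower bound that tends to zero permits long services at a subexponential cost in probability. The server can therefore let the queue grow to a level that depends on the estimate, and only then switch to full speed.

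Failure of monotonicity is known for queueing networks; see the survey \cite{Br}. The closest earlier example that we know is Feige's adaptive routing network \cite{Fe}, whose stability region consists of two intervals. Conditions for monotonicity in networks are given in \cite{LM}, and single--server examples where rejecting customers fails to reduce the workload are given in \cite{JS}. The topology of recurrence sets of random walks is studied in \cite{LMW}. The idea that repeated estimation can detect $F_\sigma$ properties of a parameter, such as rationality, is due to Cover \cite{Co} and to Dembo and Peres \cite{DP}. We also use the familiar description of a birth and death chain by its potential, whose valleys produce polynomial tails.

Section 2 contains the setting and the main results, and Section 3 contains four lemmas. Theorem~\ref{thm1}, its corollary and Theorem~\ref{thm2} are proved in Sections 4, 5 and 6.

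\section{The setting and main results}

\subsection{The model}

The process $X_t=(n_t,x_t)$ takes values in $\{(0,0)\}\cup\{(n,x):n\ge1,\ x\ge0\}$. We call $n$ the {\em level} and $x$ the {\em age}. While $n\ge1$, the age grows at unit speed. Jumps $(n,x)\to(n+1,x)$ occur at a constant rate $\lambda>0$. Jumps $(n,x)\to(n-1,0)$, $n\ge1$, occur at rate $h(n,x)$. The function $h$ is Borel, does not depend on $\lambda$, and satisfies
\begin{equation}\label{class}
b(x)\le h(n,x)\le H,\qquad n\ge1,\ x\ge0,
\end{equation}
where $b:[0,\infty)\to(0,H]$ is non-increasing and $\int_0^\infty b=\infty$. The process does not explode and is strong Markov \cite[Theorem 1]{VZ}.

Let $\tau=\inf\{t:n_t=0\}$. The symbols $P$ and $E$ without a subscript refer to the initial state $(1,0)$, so that $\tau$ is the busy period. The sets of {\em ergodic} and {\em transient} rates are
\[
S(h)=\{\lambda:E\tau<\infty\},\qquad T(h)=\{\lambda:P(\tau=\infty)>0\}.
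\]
All other rates are null recurrent. For $\lambda\in S(h)$ there is a unique stationary distribution $\mu$. With $\mu_t^X$ denoting the law of $X_t$ given $X_0=X$, the {\em convergence exponent} is
\[
\kappa_h(\lambda)=\sup\bigl\{r\ge0:\ \|\mu^X_t-\mu\|_{TV}=O(t^{-r})\ \text{for every }X\bigr\}\in[0,\infty].
\]

Let $\sigma$ be a random variable with hazard rate $b$, and put
\[
\lambda_*=1/E\sigma\ge0,\qquad I=(\lambda_*,H).
\]
A service ends when its integrated intensity reaches an independent exponential threshold. Hence $\tau$ lies between the busy periods of $M/M/1$ with service rate $H$ and of $M/G/1$ with service time $\sigma$. Therefore
\[
(0,\lambda_*)\subset S(h)\subset(0,H),\qquad (H,\infty)\subset T(h).
\]

We shall also construct the departures by thinning a Poisson flow of rate $H$. Then $n_t$ dominates the $M/M/1$ queue driven by the same flows, and coincides with it as long as only states with $h=H$ are visited.

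\subsection{Stability regions and convergence exponents}

Recall that an $F_\sigma$ set is a countable union of closed sets.

\begin{thm}\label{thm1}
Assume that $b(x)\to0$ as $x\to\infty$. Let $S,T\subset I$ and $\kappa:S\to[0,\infty]$. The following are equivalent.

{\rm(i)} There is an intensity $h$ satisfying (\ref{class}) such that
\[
S(h)\cap I=S,\qquad T(h)\cap I=T,\qquad \kappa_h=\kappa\ \text{ on }S.
\]

{\rm(ii)} $S$ and $T$ are disjoint $F_\sigma$ sets, and $\{\lambda\in S:\kappa(\lambda)>r\}$ is an $F_\sigma$ set for every $r\ge0$.

Moreover, $h$ can be chosen so that $h(n,x)\in\{b(x),H\}$ for all $n\ge1$, $x\ge0$.
\end{thm}

\begin{cor}\label{cor1}
Let $1\le C_0\le H$ and $I=(C_0-1,H)$. Each of the following occurs for some $h$ with $C_0/(1+x)\le h(n,x)\le H$.

{\rm(a)} The system is ergodic on all of $I$, and $\kappa_h$ is any prescribed continuous non-negative function on $I$. In particular, $\kappa_h\equiv0$ on $I$ is possible.

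{\rm(b)} The system is transient at one prescribed point of $I$ and converges faster than any power of $t$ at all other points of $I$.

{\rm(c)} The system converges faster than any power of $t$ at one prescribed point of $I$ and is transient at all other points of $I$.

{\rm(d)} The ergodic points of $I$ are exactly the rational ones, and the exponents at these points are prescribed arbitrarily.

However, no such system is ergodic at all rational points of $I$ and transient at all irrational ones.
\end{cor}

\begin{thm}\label{thm2}
Let $b_0\le h\le H$ with a constant $b_0>0$.

{\rm(a)} If $\sup S(h)=H$, then $S(h)=(0,H)$.

{\rm(b)} If $H/b_0\le(1+\sqrt5)/2$, then $S(h)$ is an interval with left end $0$.
\end{thm}

\begin{rem}
If $\lim_{x\to\infty}b(x)>0$, Theorem~\ref{thm2}(a) excludes $S=I\setminus\{\lambda_0\}$ for every $\lambda_0\in I$. So, when $I$ is non-empty, the equivalence in Theorem~\ref{thm1} holds if and only if $b(x)\to0$.
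\end{rem}

\begin{rem}
Theorem~\ref{thm1} does not prescribe the behaviour at the two ends of $I$, and $\kappa_h=\infty$ does not assert exponential convergence. The constant in Theorem~\ref{thm2}(b) is not claimed to be optimal.
\end{rem}

\section{Auxiliary results}

The first lemma reduces the convergence exponent to moments of the busy period. It is a fact of standard renewal theory, included in the form that we need.

\begin{lem}\label{lem1}
If $\lambda\in S(h)$, then $1+\kappa_h(\lambda)=\sup\{p\ge1:E\tau^p<\infty\}$.
\end{lem}
{\bf Proof. A.} We use the following theorem \cite[Ch.~10, \S7]{Th}. If the cycle length of a regenerative process is spread out, and both the cycle length and the delay have a finite moment of order $p>1$, then the total variation distance to stationarity is $O(t^{1-p})$.

Our process regenerates on entering $(0,0)$. A cycle is the sum of an exponential idle period and an independent busy period, so it has a density. From $(1,0)$, any given state $(n,x)$ with $n\ge1$ is visited before $\tau$ with positive probability: go to $(n,0)$ and then make no jump for time $x$. Thus $E\tau^p<\infty$ implies $E_X\tau^p<\infty$ for all $X$, and so $\kappa_h\ge p-1$.

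\medskip\noindent{\bf B.} Let $0<r<\kappa_h$ be a non-integer. Put $g(t)=P_{(0,0)}(n_t=0)$ and $\psi(s)=Ee^{-s\tau}$. Then $g(t)-g(\infty)=O(t^{-r})$ with $g(\infty)>0$, and the renewal equation gives
\[
\hat g(s):=\int_0^\infty e^{-st}g(t)\,dt=\frac1{s+\lambda-\lambda\psi(s)}.
\]
If $r<1$, then $s\hat g(s)=g(\infty)+O(s^r)$ as $s\downarrow0$. If $r>1$, replace $e^{-st}$ in the transform of $g-g(\infty)$ by its Taylor polynomial of degree $\lfloor r\rfloor-1$. The remainder is at most $C\min\{(st)^{\lfloor r\rfloor-1},(st)^{\lfloor r\rfloor}\}$, whose integral against $t^{-r}dt$ is $O(s^{r-1})$. In both cases, up to an error $O(s^r)$, the function $s\hat g(s)$ is a polynomial of degree at most $\lfloor r\rfloor$ with a non-zero constant term. The same is then true of its reciprocal.

Consequently $\psi(s)$ is a polynomial of degree at most $\lfloor r\rfloor+1$, up to an error $O(s^{r+1})$. A finite difference of order $d=\lfloor r\rfloor+2$ removes the polynomial:
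\[
E(1-e^{-s\tau})^d=\sum_{j=0}^d(-1)^j\binom dj\psi(js)=O(s^{r+1}).
\]
Hence $P(\tau>1/s)=O(s^{r+1})$, and $E\tau^p<\infty$ for $p<r+1$. \hfill$\square$

\bigskip

The second lemma encodes the triple $(S,T,\kappa)$ in one sequence of continuous functions. It is a variant of the classical description of lower limits of such sequences.

\begin{lem}\label{lem2}
Under condition {\rm(ii)} of Theorem~\ref{thm1} there are continuous functions $a_m:I\to\mathbb R$ with the following properties.
\begin{itemize}
\item If $\lambda\in T$, then $a_m(\lambda)=-1$ for all large $m$.
\item If $\lambda\in S$, then $a_m(\lambda)\ge1$ for all large $m$, and $\liminf_m a_m(\lambda)=1+\kappa(\lambda)$.
\item If $\lambda\in I\setminus(S\cup T)$, then $a_m(\lambda)=1/2$ for infinitely many $m$.
\end{itemize}
\end{lem}
{\bf Proof.} Write $S$, and each set $\{\kappa>q\}$ with rational $q>0$, as a countable union of compact sets. This gives compact sets $F_i$, possibly empty, and numbers $r_i\ge1$ such that $\bigcup F_i=S$ and $1+\kappa(\lambda)=\sup\{r_i:\lambda\in F_i\}$ on $S$. The functions
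\[
u_l=\max\{1/2,\ r_1\mathbf 1_{F_1},\dots,r_l\mathbf 1_{F_l}\}
\]
increase to $1+\kappa$ on $S$ and equal $1/2$ elsewhere. Take compact sets $T_l\uparrow T$.

For $l\ge1$ and $y\in\{1/2,r_1,\dots,r_l\}$, the set $O=\{\lambda\in I:u_l(\lambda)\le y\}\setminus T_l$ is open. Fix a continuous $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ outside $(-1,2)$. For integers $j\ge0$ put
\[
\phi_{l,y,j}(\lambda)=\chi\bigl(\mathrm{dist}(\lambda,\mathbb R\setminus O)^{-1}-j\bigr)\ \text{ on }O,\qquad \phi_{l,y,j}=0\ \text{ off }O.
\]
These functions are continuous. For fixed $l,y$ and $\lambda\in O$, at least one of them equals $1$ at $\lambda$, and at most three are non-zero there.

Enumerate all the triples as $(l_m,y_m,j_m)$, with corresponding functions $\phi_m$. Choose a continuous $g_m$ that equals $m$ on $F_1\cup\dots\cup F_m$ and $-1$ on $T_m$, and set
\[
a_m=y_m\phi_m+(1-\phi_m)g_m.
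\]
Fix $\lambda$. Among the indices $m$ with $\phi_m(\lambda)>0$, each value of $l_m$ occurs finitely often. For these indices $y_m\ge u_{l_m}(\lambda)$ and $\lambda\notin T_{l_m}$. If $\lambda\in T$, there are thus only finitely many of them, which gives the first property. If $\lambda\in S$, then for large $m$ either $a_m(\lambda)=m$, or $m$ is such an index and $a_m(\lambda)\ge\min\{m,u_{l_m}(\lambda)\}$. This gives the lower bounds in the second property. Finally, if $\lambda\notin T$, then for every $l$ there is an $m$ with $l_m=l$, $y_m=u_l(\lambda)$ and $\phi_m(\lambda)=1$, so that $a_m(\lambda)=u_l(\lambda)$. The remaining assertions follow. \hfill$\square$

\bigskip

The third lemma is the main step. A {\em link} of length $W$ is a Borel choice of $h(j,x)\in\{b(x),H\}$ for $1\le j\le W-1$, $x\ge0$. Define
\[
\alpha(x)=P_{(1,x)}(n_t\text{ hits }W\text{ before }0),\qquad
\beta=P_{(W-1,0)}(n_t\text{ hits }0\text{ before }W),
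\]
\[
\alpha^-=\inf_x\alpha(x),\qquad \alpha^+=\sup_x\alpha(x),\qquad \rho^\pm=\frac{\lambda\alpha^\pm}{H\beta}.
\]
Runs of consecutive arrivals or departures show that, for a fixed link, $\alpha^-$ and $\beta$ are bounded away from zero when $\lambda$ ranges over a compact subset of $I$. For the same reason, the mean exit time from a finite set of levels is bounded uniformly in such $\lambda$ and in the initial state.

\begin{lem}\label{lem3}
Assume $b(x)\to0$. For every compact interval $J\subset I$, continuous $f:J\to\mathbb R$ and $\varepsilon>0$, there are a link and a number $D\ge1$ such that
\[
|\log\rho^\pm(\lambda)-Df(\lambda)|\le\varepsilon D,\qquad\lambda\in J.
\]
\end{lem}
{\bf Proof. A.} {\em Construction.} Let $z=z(\lambda)$ be the probability that the busy period of $M/G/1$ with service time $\sigma$ is finite. For $\lambda>\lambda_*$ we have $0<z<1$ and $z=Ee^{-\lambda(1-z)\sigma}$. Equivalently, $s=\lambda(1-z)$ solves $\int_0^\infty e^{-sx}P(\sigma>x)\,dx=1/\lambda$. The left side is continuous and strictly decreasing in $s$, so $z$ is continuous in $\lambda$.

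Choose $\theta>0$ so small that $c(\lambda):=-\log z(\lambda)-\theta f(\lambda)>0$ on $J$. Choose a bounded uniformly continuous function $\gamma:[0,\infty)\to[0,\Gamma]$ with
\[
\gamma(1/\lambda)=\gamma_\lambda:=\frac{c(\lambda)}{\log(H/\lambda)},\qquad\lambda\in J.
\]
Fix $B>1/\min J$. Fix $\eta\in(0,\min_J\gamma_\lambda)$ with $\eta\log(H/\min J)\le\theta\varepsilon/2$. Take $\delta>0$ such that $|y-y'|\le\delta$ implies $|\gamma(y)-\gamma(y')|\le\eta$, and put $\zeta=\min\{1/4,\delta/(4B)\}$.

Let $N_t$ be a Poisson process of rate $\lambda$. By the exponential maximal inequality there is $c_0>0$ such that, for all large $L$ and all $\lambda\in J$,
\begin{equation}\label{c0}
2^{-\lfloor\zeta L\rfloor}+P\Bigl(\sup_{t\le(B+\delta)L}|t-N_t/\lambda|>\delta L/2\Bigr)\le e^{-c_0L}.
\end{equation}
Fix an integer $K$ with $\zeta K\ge3\Gamma$ and $c_0K\ge\max_Jc$. For a large integer $M$ put $L=KM$ and $W=L+M+1$. Below, $o(M)$ refers to $M\to\infty$ and is uniform in $\lambda\in J$.

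Call a state $(j,x)$ {\em slow} if $L<j<W$, or if
\begin{equation}\label{slow}
j/H\le x\le Bj\quad\text{and}\quad 3\le j\le L-M\gamma(x/L).
\end{equation}
Call all other states {\em fast}. Put $h=b(x)$ at slow states and $h=H$ at fast ones.

The top $M$ levels form an overloaded queue, which makes descent hard. In the region (\ref{slow}) a single service can carry the queue up to about the level $L-M\gamma_\lambda$. The remaining levels up to $L$ must be climbed against the rate $H$. To make this precise, put
\[
j_-=\lfloor L-M(\gamma_\lambda+\eta)\rfloor,\qquad j_+=\lfloor L-M(\gamma_\lambda-\eta)\rfloor.
\]
For large $M$ we have $(1-\zeta)L\le j_-\le j_+<L$. Since $\zeta/\lambda\le\delta/4$,
\begin{equation}\label{est}
(1-\zeta)L\le j\le L,\quad |x-j/\lambda|\le\tfrac34\delta L\quad\Longrightarrow\quad|\gamma(x/L)-\gamma_\lambda|\le\eta.
\end{equation}

\medskip\noindent{\bf B.} {\em Descent.} Consider $M/M/1$ with rates $\max J$ and $H$. Let $e_i$ be the probability that its busy period lasts less than $i/H$ and that the level stays at most $i$ during it. Then $e_1>0$ and $e_i\uparrow1$.

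Let $1\le j\le n\le L$. All states with level in $[j,n]$ and age less than $j/H$ are fast. Hence from $(j,0)$ the level $j-1$ is hit before $n+1$ with probability at least $e_{\min(j,\,n+1-j)}$. Every downward jump resets the age, so these bounds may be multiplied:
\begin{equation}\label{q}
P_{(n,0)}(\text{hit }0\text{ before }n+1)\ge q:=\prod_{i\le L}e_i^2=e^{o(M)},\qquad 1\le n\le L.
\end{equation}

For $1\le i\le M$, the probability of hitting $W-i-1$ before $W$ from $(W-i,0)$ equals the probability $z_i$ that the above $M/G/1$ busy period ends without reaching the level $i+1$. If that queue does reach $i+1$, its next departure leaves at least $i$ customers. Thus $z-z^i\le z_i\le z$, and also $z_i\ge z_1\ge Ee^{-H\sigma}>0$. Since $q\prod_{i\le M}z_i\le\beta\le\prod_{i\le M}z_i$, we get
\begin{equation}\label{beta}
\beta=z^Me^{o(M)}.
\end{equation}

\medskip\noindent{\bf C.} {\em Ascent, lower bound.} The levels $1$ and $2$ are fast. So from any $(1,x)$ the next two jumps lead to $(1,0)$ with probability $\lambda H/(\lambda+H)^2$.

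A service that begins at $(1,0)$ is at the level $j=1+N_x$ at age $x$. By Kolmogorov's inequality, with probability tending to one, $|1+N_x-\lambda x|\le L^{2/3}$ for all $x\le BL$. On this event the path $(1+N_x,x)$ reaches $j_-$ before the age $BL$. We claim that, until then, it satisfies (\ref{slow}) for $x\ge CL^{2/3}$, where $C$ does not depend on $M$ or $\lambda$. The first condition and $j\ge3$ hold because $1/B<\min J\le\max J<H$. The upper bound on $j$ is automatic if $j\le(1-\zeta)L$, and otherwise follows from (\ref{est}) and $j\le j_-$. Hence the service lasts until the level $j_-$ with probability at least
\[
\tfrac12\exp\Bigl(-HCL^{2/3}-\int_0^{BL}b(x)\,dx\Bigr)=e^{o(M)}.
\]
Here we used $b(x)\to0$.

From any state at the level $j_-$, comparison with $M/M/1$ and the gambler's ruin formula show that $L+1$ is hit before $j_--1$ with probability at least $(1-\lambda/H)(\lambda/H)^{L+1-j_-}$. From any state at the level $L+1$, the next $M$ jumps are arrivals with probability at least $P(N_{BM}\ge M)\exp(-\int_0^{BM}b)=e^{o(M)}$, because $b$ is non-increasing. Altogether,
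\begin{equation}\label{lower}
\alpha^-\ge(\lambda/H)^{M(\gamma_\lambda+\eta)}e^{o(M)}.
\end{equation}

\medskip\noindent{\bf D.} {\em Ascent, upper bound.} Start at the level $1$ with any age, and stop the process when the level leaves $[1,L]$. A return to $(n,0)$ is possible only from the level $n+1$. So by (\ref{q}) the mean number of services, the initial one included, is at most $1+L/q=e^{o(M)}$.

Call a service {\em bad} if, before the process is stopped, it visits a slow state of level greater than $j_+$. We claim that, given the past, a service starting from $(j_0,x_0)$ is bad with probability at most $e^{-c_0L}$. Here $x_0=0$ or $j_0=1$, and there are three cases.

If $j_0>\zeta L$, a bad service must survive the intensity $H$ up to the age $\zeta L/H$. This has probability $e^{-\zeta L}\le2^{-\lfloor\zeta L\rfloor}$.

If $j_0=1$ and $x_0>B\zeta L$, all states visited by this service at levels up to $\zeta L$ are fast. As $\lambda<H$, it passes these levels with probability at most $2^{-\lfloor\zeta L\rfloor}$.

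In the remaining case $j_0\le\zeta L$ and $x_0\le B\zeta L$, so $|x_0-j_0/\lambda|\le\delta L/4$. At a slow state $(j,x)$ with $j_+<j\le L$ we have $\gamma(x/L)<\gamma_\lambda-\eta$, and therefore $|x-j/\lambda|>\frac34\delta L$ by (\ref{est}). Writing $(j,x)=(j_0+N_t,x_0+t)$, we obtain a time $t$ with $N_t\le L$ and $|t-N_t/\lambda|>\delta L/2$. This can happen only on the event in (\ref{c0}), since outside that event $N_{(B+\delta)L}>L$.

The claim now follows from (\ref{c0}). So the probability that some service is bad is at most
\[
e^{-c_0KM+o(M)}\le e^{-c(\lambda)M+o(M)}=(\lambda/H)^{M\gamma_\lambda}e^{o(M)}.
\]

Suppose that $L+1$ is reached and no service is bad. Then, after some jump from $j_+$ to $j_++1$, the process reaches $L+1$ before $j_+$ through fast states only. For each such jump, the gambler's ruin formula bounds the conditional probability of this by $(\lambda/H)^{L-j_+}$. There is at most one such jump per service. Hence
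\begin{equation}\label{upper}
\alpha^+\le(\lambda/H)^{M(\gamma_\lambda-\eta)}e^{o(M)}.
\end{equation}

By (\ref{beta})--(\ref{upper}) and the choice of $c$ and $\eta$,
\[
|\log\rho^\pm-\theta Mf|\le\theta M\varepsilon/2+o(M).
\]
It remains to take $M$ large and $D=\theta M$. \hfill$\square$

\bigskip

The last lemma compares a sequence of links with birth and death chains. Place links end to end, so that the $i$th link occupies the levels strictly between $w_{i-1}$ and $w_i$, where $w_0=0$. Put $h(w_i,\cdot)=H$ for $i\ge1$, and call the level $w_i$ the {\em node} $i$. With subscripts indicating the link, let $R_0^\pm=1$ and
\begin{equation}\label{R}
R_i^\pm=\prod_{l=1}^i\frac{\lambda\alpha^\pm_{l+1}}{H\beta_l}=\frac{\beta_{i+1}}{\beta_1}\prod_{l=2}^{i+1}\rho_l^\pm .
\end{equation}

\begin{lem}\label{lem4}
{\rm(a)} Let $0\le i\le y\le j$ and $i<j$. From any state at the node $y$, the probability $Q$ of hitting the node $j$ before the node $i$ satisfies
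\[
\frac{\sum_{l=i}^{y-1}1/R_l^-}{\sum_{l=i}^{j-1}1/R_l^-}\le Q\le\frac{\sum_{l=i}^{y-1}1/R_l^+}{\sum_{l=i}^{j-1}1/R_l^+}.
\]

{\rm(b)} Let $j\ge2$, and let $A$ bound the mean exit time from $(w_{y-1},w_{y+1})$ for all $1\le y<j$ and all initial states. Then the mean exit time from $(0,w_j)$, from any initial state, is at most
\[
3Aj^2\max_{0\le i\le l<j}R_l^+/R_i^+.
\]
\end{lem}
{\bf Proof.} Start at a node $y\ge1$, and consider the successive sojourns at this level until a neighbouring node is hit. Given the past, a sojourn is the last one and leads to the node $y-1$ with probability $H\beta_y/(\lambda+H)$. It is the last one and leads to the node $y+1$ with a probability between $\lambda\alpha^-_{y+1}/(\lambda+H)$ and $\lambda\alpha^+_{y+1}/(\lambda+H)$. Summing over the sojourns, we see that for any initial age the probability $p$ of moving to $y+1$ satisfies
\[
R_y^-/R_{y-1}^-\le p/(1-p)\le R_y^+/R_{y-1}^+ .
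\]
Thus, along the sequence of successive distinct nodes, $\sum_{l<y}1/R_l^+$ is a supermartingale and $\sum_{l<y}1/R_l^-$ is a submartingale. Optional stopping gives (a).

For (b), put $\Delta_i=1+2\sum_{l=i+1}^{j-1}R_l^+/R_i^+$ and $V(y)=\sum_{i<y}\Delta_i$. For $0<y<j$ and $r=R^+_y/R^+_{y-1}$ we have $\Delta_{y-1}=1+r+r\Delta_y$. So the mean increment of $V$ in one step from $y$ is
\[
p\Delta_y-(1-p)\Delta_{y-1}\le\frac{r\Delta_y-\Delta_{y-1}}{1+r}=-1.
\]
The mean number of steps is therefore at most $V(j)\le2j^2\max R_l^+/R_i^+$. Each step, as well as the initial passage to a node, has conditional mean duration at most $A$. \hfill$\square$

\section{Proof of Theorem \ref{thm1}}

\noindent{\bf I.} {\em Necessity.} Poisson flows of rates $\lambda$ and $\lambda'$ can be coupled so that they agree on $[0,t]$ with probability at least $1-|\lambda-\lambda'|t$. Hence $P(\tau>t)$ is continuous in $\lambda$. It follows that $P(\tau=\infty)=\inf_tP(\tau>t)$ is upper semicontinuous. By Fatou's lemma, $E\tau^p=\int_0^\infty pt^{p-1}P(\tau>t)\,dt$ is lower semicontinuous. So
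\[
T(h)=\bigcup_n\{P(\tau=\infty)\ge1/n\}\quad\text{and}\quad\{E\tau^p<\infty\}=\bigcup_n\{E\tau^p\le n\}
\]
are $F_\sigma$ sets. The case $p=1$ gives $S(h)$, which is clearly disjoint from $T(h)$. By Lemma~\ref{lem1}, $\{\kappa_h>r\}$ is the union of the sets $\{E\tau^p<\infty\}$ over rational $p>1+r$. This proves that (i) implies (ii).

\medskip\noindent{\bf II.} {\em Construction of $h$.} Assume (ii). Take the functions $a_m$ from Lemma~\ref{lem2} and compact intervals $J_m\uparrow I$. Apply Lemma~\ref{lem3} on $J_m$ with $\varepsilon=m^{-2}$, once with $f=-a_m$ and once with $f=1-1/m$. This gives two links {\em of type} $m$, with numbers $D_m'$ and $D_m''$.

Choose a non-decreasing sequence $A_m\ge m$ with the following property. For $\lambda\in J_m$, the number $A_m$ bounds $|\log\beta|$ and $|\log\rho^\pm|$ for all links of types at most $m$. It also bounds the mean exit time from any two such links placed end to end. Let $m(k)$, $k\ge1$, be a non-decreasing sequence that takes every positive integer value and grows so slowly that
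\begin{equation}\label{slowly}
A_{m(k+1)}^3\le k\quad\text{for all large }k.
\end{equation}

The intensity $h$ is built in stages $k=1,2,\dots$, placed end to end. Write $m=m(k)$. The first half of stage $k$ consists of $\lceil k!/D_m'\rceil$ copies of the first link of type $m$. The second half consists of $\lceil k!/D_m''\rceil$ copies of the second link of that type. Let $s_k$ be the node where stage $k$ begins, and $v_k$ the node between its halves. Then $s_k\le2\sum_{1\le j<k}j!\le4(k-1)!$.

\medskip\noindent{\bf III.} {\em The potential.} Fix $\lambda\in I$ and let $k$ be large, so that $\lambda\in J_m$. Write $a=a_m(\lambda)$ and $\varepsilon_k=k!/m^2$. By (\ref{slowly}), the following quantities are $O(\varepsilon_k)$:
\begin{itemize}
\item the sum of $|\log\rho_l^\pm|$ over all links before stage $k$, which is at most $4(k-1)!A_m$;
\item each single $|\log\rho_l^\pm|$ and $|\log\beta_l|$ in the stages up to $k+1$;
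\item $\log A_{m(k+1)}$ and $\log s_{k+2}$.
\end{itemize}
By (\ref{R}), $\log R_i^\pm=\sum_{l\le i}\log\rho_l^\pm+O(\varepsilon_k)$ for $i<s_{k+2}$. This sum is linear in $i$ on each half of a stage. Lemma~\ref{lem3} therefore gives
\begin{equation}\label{pot}
\log R_i^\pm=O(\varepsilon_k)+
\begin{cases}
0,& i\le s_k,\\
-a\,k!,& i=v_k,\\
(-a+1-1/m)\,k!,& i=s_{k+1},
\end{cases}
\end{equation}
with linear interpolation in between. Changing $i$ by one only affects the term $O(\varepsilon_k)$. So for $a>0$ stage $k$ is a valley, entered by a descent of $a\,k!$ and left by an ascent of almost $k!$.

\medskip\noindent{\bf IV.} {\em The case $\lambda\in T$.} Here $a_m(\lambda)=-1$ for large $m$, so $\log\rho_l^-\ge1/2$ for all but finitely many links. The link $i+1$ belongs to a stage $k\le i+1$, so $|\log\beta_{i+1}|\le(i+1)^{1/3}$ for large $i$. By (\ref{R}), $\sum_i1/R_i^-<\infty$. Lemma~\ref{lem4}(a) shows that with probability at least $\alpha_1^-/\sum_i(1/R_i^-)>0$ every node is reached before the level $0$. As there is no explosion, $\lambda\in T(h)$.

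\medskip\noindent{\bf V.} {\em Lower bounds for moments.} Consider large $k$ with $a\ge1/2$. Lemma~\ref{lem4}(a) and (\ref{pot}) give
\begin{align}
P(\text{hit the node }v_k\text{ before }\tau)&\le R^+_{v_k-1}=e^{-a\,k!+O(\varepsilon_k)},\label{h1}\\
P(\text{hit the node }s_{k+1}\text{ before }\tau)&\ge\frac{\alpha_1^-}{s_{k+1}}\min_{l<s_{k+1}}R_l^-=e^{-a\,k!+O(\varepsilon_k)}.\label{h2}
\end{align}
They also show that, from any state at the node $s_{k+1}-1$, the node $v_k$ is hit before $s_{k+1}$ with probability at most
\[
q_k:=R^-_{v_k}/R^-_{s_{k+1}-1}=e^{-(1+o(1))k!}.
\]
Let $X$ be any state at the node $s_{k+1}$. If $\tau<\infty$ holds $P_X$--almost surely, the mean number of sojourns at this node before $\tau$ is thus at least $1/q_k$. Each has conditional mean duration $1/(\lambda+H)$. So in all cases $E_X\tau\ge1/(2Hq_k)$. By (\ref{h2}), the strong Markov property and Jensen's inequality, for every fixed $p\ge1$,
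\begin{equation}\label{mom}
E\tau^p\ge\exp\bigl((p-a+o(1))\,k!\bigr).
\end{equation}

If $\lambda\notin S\cup T$, then $a=1/2$ for infinitely many $k$. By (\ref{h1}), the level is almost surely bounded before $\tau$. Exit times from finite sets of levels are finite, so $\tau<\infty$ almost surely. By (\ref{mom}), $E\tau=\infty$. Hence $\lambda$ is null recurrent.

If $\lambda\in S$ and $p>1+\kappa(\lambda)=\liminf_m a_m(\lambda)$, then (\ref{mom}) gives $E\tau^p=\infty$.

\medskip\noindent{\bf VI.} {\em Upper bounds for moments.} Let $\lambda\in S$, and let $p=1$ or $1<p<1+\kappa(\lambda)$. Then $a_m(\lambda)\ge p$ for all large $m$. Denote by $\tau_k$ the exit time of the level from $(0,w_{v_k})$, so that $\tau_k\uparrow\tau$.

For large $k$, all links in the first halves of the stages $k$ and $k+1$ have $\log\rho^+<0$. The sum of the positive values of $\log\rho_l^+$ over $l\le v_{k+1}$ is therefore $(1-1/m)k!+O(\varepsilon_k)$. By Lemma~\ref{lem4}(b) and step III,
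\[
\Theta_k:=\sup_XE_X\tau_{k+1}\le\exp\bigl((1-1/m)k!+O(\varepsilon_k)\bigr).
\]
Markov's inequality and the Markov property give $P_X(\tau_{k+1}>2n\Theta_k)\le2^{-n}$ for all $n$. Hence $\sup_XE_X\tau_{k+1}^p\le C_p\Theta_k^p$. The difference $\tau_{k+1}-\tau_k$ vanishes unless the event in (\ref{h1}) occurs, so
\[
\|\tau_{k+1}-\tau_k\|_{L_p}\le\exp\Bigl(\Bigl(-\frac ap+1-\frac1m\Bigr)k!+O(\varepsilon_k)\Bigr)\le\exp\Bigl(-\frac{k!}{2m}\Bigr)
\]
for large $k$. These bounds are summable, and each $\tau_k$ has all moments. Thus $E\tau^p<\infty$.

The case $p=1$ gives $\lambda\in S(h)$. Steps V and VI, together with Lemma~\ref{lem1}, give $\kappa_h(\lambda)=\kappa(\lambda)$. Theorem~\ref{thm1} is proved. \hfill$\square$

\section{Proof of Corollary \ref{cor1}}

For $b(x)=C_0/(1+x)$ we have $P(\sigma>x)=(1+x)^{-C_0}$, so $\lambda_*=C_0-1$. Take $T=\varnothing$ in (a) and (d). In each of (a)--(d), all the sets in condition (ii) of Theorem~\ref{thm1} are then open or countable, and hence $F_\sigma$. The last assertion holds because, by Baire's theorem, the irrational points of an interval do not form an $F_\sigma$ set. \hfill$\square$

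\section{Proof of Theorem \ref{thm2}}

\noindent{\bf I.} {\em A formula for $E\tau$.} Write $h_k=h(k,\cdot)$. Let $\xi_t$ be the process on $[0,\infty)$ that grows at unit speed and is reset to $0$ at rate $\lambda$. Put
\[
U_kf(x)=E_x\int_0^\infty f(\xi_t)\,e^{-\int_0^th_k(\xi_s)ds}\,dt,\qquad
\mathcal A_kv=-v'+\lambda(v-v(0))+h_kv.
\]
The operator $U_k$ is positive, and $1/H\le U_k1\le1/b_0$. For bounded $f$, conditioning on the first reset shows that $v=U_kf$ satisfies
\begin{equation}\label{first}
v(x)=\int_0^\infty\bigl(f(x+t)+\lambda v(0)\bigr)\exp\Bigl(-\int_0^t(\lambda+h_k(x+s))\,ds\Bigr)dt.
\end{equation}
So $v$ is Lipschitz and $\mathcal A_kv=f$ almost everywhere. Conversely, Dynkin's formula gives $U_k\mathcal A_kv=v$ for every bounded Lipschitz $v$.

Observe the queue only while it is at the level $k$, until it first hits $k-1$. An excursion above $k$ that returns does so with age $0$. If $P(\tau<\infty)=1$, the observed age is therefore $\xi$ killed at rate $h_k$. Each arrival starts the same picture at the level $k+1$, from the current age. Hence the mean time spent at the level $n$ before $\tau$ equals
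\[
\pi_n=\lambda^{n-1}(U_1\cdots U_n1)(0).
\]
In the transient case, excursions that never return act as additional killing. Then $\pi_n$ is an upper bound for this mean time, and $\sum\pi_n\ge E\tau=\infty$. In both cases $E\tau=\sum_{n\ge1}\pi_n$.

\medskip\noindent{\bf II.} {\em A bound on oscillation.} Let $\lambda>H-b_0$. Fix $n$, and put $u_{n+1}=1$, $u_k=U_ku_{k+1}$ and $\Omega_k=\sup u_k/\inf u_k$. We have $u_k(0)\ge\inf u_{k+1}/H$, and (\ref{first}) gives
\begin{equation}\label{osc}
\frac{\inf u_{k+1}+\lambda u_k(0)}{\lambda+H}\le u_k\le\frac{\sup u_{k+1}+\lambda u_k(0)}{\lambda+b_0}.
\end{equation}
The ratio of the upper bound to the lower one is non-increasing in $u_k(0)$. Hence $\Omega_k\le(H\Omega_{k+1}+\lambda)/(\lambda+b_0)$. By backward induction from $\Omega_{n+1}=1$,
\begin{equation}\label{har}
\Omega_k\le\Omega:=\frac{\lambda}{\lambda+b_0-H}.
\end{equation}

\medskip\noindent{\bf III.} {\em Proof of {\rm(a)}.} Let $\lambda>H-b_0$, and let $\nu$ be the exponential law of rate $\lambda$. Integrating $\mathcal A_ku_k=u_{k+1}$ against $\nu$ gives $\nu(h_ku_k)=\nu(u_{k+1})$. By (\ref{har}),
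\[
\frac{\nu(u_{k+1})}{\nu(u_k)}\le H-\frac{\nu(H-h_k)}{\Omega}\le H\exp\Bigl(-\frac{\nu(H-h_k)}{H\Omega}\Bigr).
\]
Since $u_1(0)\ge\nu(u_1)/\Omega$, it follows that
\[
\pi_n\ge\frac1{\lambda\Omega}\Bigl(\frac\lambda H\Bigr)^n\exp\Bigl(\frac1{H\Omega}\sum_{k\le n}\nu(H-h_k)\Bigr).
\]
If $\lambda\in S(h)$, then $\pi_n\to0$, so
\[
\limsup_n\frac1n\sum_{k\le n}\nu(H-h_k)\le H\Omega\log(H/\lambda).
\]
The density of $\nu$ on $[0,r]$ is at least $\lambda e^{-Hr}$. Letting $\lambda\uparrow H$ along $S(h)$, we obtain
\begin{equation}\label{ces}
\frac1n\sum_{k\le n}d_k(r)\to0\quad\text{for every }r>0,\qquad\text{where }\ d_k(r)=\int_0^r(H-h_k)\,dx.
\end{equation}

Now take any $\lambda<H$. Put $\varepsilon=\min\{H-\lambda,b_0\}/2$ and $\varphi(x)=1+\varepsilon\min(x,r)$, with $r>0$ so large that $\varphi(r)\ge2\lambda/b_0$. Checking $x<r$ and $x>r$ separately, we find
\[
\mathcal A_k\varphi\ge(\lambda+\varepsilon)\varphi-\varphi(r)(H-h_k)\mathbf 1_{[0,r]}.
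\]
The mean number of resets before killing is at most $\lambda/b_0$. So $U_kf\le(1+\lambda/b_0)\int_0^\infty f\,dx$ for $f\ge0$. Applying $U_k$ to the last display and using $\varphi\ge1$, we get
\[
(\lambda+\varepsilon)U_k\varphi\le(1+Cd_k(r))\varphi,
\]
with $C$ independent of $k$. Therefore
\[
\lambda\pi_n\le\Bigl(\frac{\lambda}{\lambda+\varepsilon}\Bigr)^n\exp\Bigl(C\sum_{k\le n}d_k(r)\Bigr).
\]
By (\ref{ces}) the right side is summable, so $\lambda\in S(h)$.

\medskip\noindent{\bf IV.} {\em Proof of {\rm(b)}.} Since $(0,b_0)\subset S(h)$, it suffices to show that each $\lambda\pi_n$ is non-decreasing in $\lambda\ge b_0$. For such $\lambda$, step II applies because $H<2b_0$, and $\Omega\le b_0/(2b_0-H)$.

Indicate the arrival rate by a superscript. For $v=U_k^\lambda f$, the identity $U_k^{\lambda'}\mathcal A_k^{\lambda'}v=v$ reads
\[
U_k^{\lambda'}f-U_k^\lambda f=(\lambda'-\lambda)\,U_k^{\lambda'}\bigl(v(0)-v\bigr).
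\]
Thus $U_k$ is differentiable in $\lambda$ in the operator norm, and the product rule gives
\[
\frac d{d\lambda}(\lambda\pi_n)=\lambda^{n-1}\sum_{k=1}^n\Bigl(U_1\cdots U_k\bigl[u_{k+1}-\lambda(u_k-u_k(0))\bigr]\Bigr)(0).
\]
By (\ref{osc}), (\ref{har}) and $u_k(0)\ge\inf u_{k+1}/H$,
\[
\frac{\lambda(u_k-u_k(0))}{\inf u_{k+1}}\le\frac{\lambda(\Omega-b_0/H)}{\lambda+b_0}=\frac{(H-b_0)\Omega}{H}\le\frac{b_0(H-b_0)}{H(2b_0-H)}.
\]
The last fraction is at most $1$ when $H^2-b_0H-b_0^2\le0$, which is our assumption. So every term of the derivative is non-negative. Theorem~\ref{thm2} is proved. \hfill$\square$

\end{document}
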